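# Coin Weighing with Noise by a Parity Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

In the coin weighing problem we must identify the counterfeit coins among $n$ coins, using few weighings on a spring scale. Suppose that all counterfeit coins have the same weight, and fix $c<1$. Bshouty and Mazzawi proved that $O(n/\log n)$ non-adaptive weighings and polynomial time suffice, even when $n^c$ answers are wrong or missing.

We give a short, self-contained proof. The classical recursive algorithm for the noiseless problem learns the coins from parities. We make these parities codewords of a binary code, and the same induction then solves the noisy problem.

The same lemma gives their adaptive polynomial time algorithm for at most $m$ counterfeit coins, with $O(m\log n/\log m)$ weighings and $m^c$ faulty answers. A separate union bound reproves their non-constructive result for counterfeit coins of different weights, with any fixed fraction of faulty answers below $1/4$.

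## 1 Introduction

A vector $v$ of length $n$ is hidden, and we wish to determine it. A *query* is a vector $x\in\{0,1\}^n$, and its correct answer is $v^Tx$. An adversary may change some answers arbitrarily (*errors*) and withhold others (*erasures*). We call both *faults*. An algorithm is *non-adaptive* if its queries are fixed in advance, and *adaptive* otherwise.

As in [4], we write $\mathrm{coin}_B(n)$ for the problem with $v\in\{0,1\}^n$. In $\mathrm{coin}_B(n,m)$ we also know that $v$ has at most $m$ non-zero entries. In $\mathrm{coin}_{\mathbb R}(n,m)$ these entries may be arbitrary reals.

Without faults, $\mathrm{coin}_B(n)$ requires $\Omega(n/\log n)$ queries, and the constructions of Lindström [13] and of Cantor and Mills [5] attain this order. For the other two problems without faults, see [1, 3, 14].

Bshouty and Mazzawi [4] showed that $O(n/\log n)$ queries and polynomial time still suffice when many answers are faulty. Our main purpose is a simpler proof of this result, [4, Theorem 2].

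**Theorem 1.** *Fix $0<\epsilon\le1$ and $A>0$. For all sufficiently large $n$, there is a non-adaptive polynomial time algorithm for $\mathrm{coin}_B(n)$ that asks*
$$K=\Theta\left(\frac{n}{\epsilon\log n}\right)$$
*queries, with absolute implied constants. It is correct if there are at most $An^{1-\epsilon}$ faults. It is also correct if all faults lie among $K/3$ consecutive answers.*

The proof in [4] takes the Kronecker product of the generating matrix of a binary code with the noiseless search matrix of [1]. It lifts the binary decoder to the integers digit by digit, recovers the noiseless answers, and then calls the Fourier based algorithm of [1].

The simplest other proof we know is that of Erdoğan, Maringer and Polyanskii [7, Theorem 2]. They encode the columns of Lindström's matrix with a Reed–Solomon code over a large prime field, and expand the check symbols in binary. They repair the answers and then call Lindström's algorithm. Their construction tolerates on the order of $n/\log^2n$ faults with $O(n/\log n)$ queries, which is more than we claim.

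Both proofs thus have three parts: a code, an optimal noiseless algorithm, and a device that lets the code protect integer answers. Our proof has only a binary code and one induction, Lemma 7. That induction is the usual proof of the noiseless bound, with one added call to a binary decoder. No noiseless theorem is quoted, and no code is decoded over the integers. The code is a standard one, and Appendix A constructs and decodes it from scratch.

The recursion is of Cantor–Mills type, and we use the signed form due to Chang and Weldon [6]. Ferguson [8] observed that its identity block can be replaced by other matrices that are invertible modulo 2. Earlier constructions for noise of bounded magnitude appear in [6, 16]. Our queries for Theorem 1 still come from a Kronecker product, as in [4]. The simplification comes from decoding the code inside the recursion.

Counting operations in the same proof gives the next statement. It contains [4, Theorem 1], which allows $O(n^{1/4})$ faults and has a separate Fourier analytic proof.

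**Theorem 2.** *There is a non-adaptive algorithm for $\mathrm{coin}_B(n)$ that asks $O(n/\log n)$ queries, tolerates $O(n^{1/3})$ faults, and computes $v$ from the answers in $O(n^{3/2})$ word operations.*

Lemma 7 also gives [4, Theorem 3].

**Theorem 3.** *For $2\le m\le n$ and $0<\epsilon\le1$, there is an adaptive polynomial time algorithm for $\mathrm{coin}_B(n,m)$ that asks*
$$O\left(\frac{m\log n}{\epsilon\log m}\right)$$
*queries and tolerates $O(m^{1-\epsilon})$ faults.*

Here we cut the coins into intervals by binary search and then treat all intervals together. Martinsson [14, Propositions 3.2–3.4] follows this plan in the noiseless case, and his Proposition 3.2 is an adaptive, noiseless relative of Lemma 7. In our version, everything after the cutting is one non-adaptive round.

The last result is [4, Theorem 4], which is stated there for $\epsilon\le0.22$ and $p=\omega(1)$.

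**Theorem 4.** *Fix $0\le\epsilon<1/2$. For every prime $p$ and all $2\le m\le n$, there is a matrix $M\in\{0,1\}^{k\times n}$ with*
$$k=O_\epsilon\left(m+\frac{m\log(n/m)}{\log\min(m,p)}\right)$$
*such that, after any $\epsilon k$ or fewer rows are deleted, every $m$ columns are linearly independent over $\mathbb Z_p$.*

This gives a non-constructive algorithm for $\mathrm{coin}_{\mathbb R}(n,m)$ that tolerates any fixed fraction of faults below $1/4$. For non-adaptive algorithms for $\mathrm{coin}_B(n)$, the threshold $1/4$ was found by Bshouty [2]; see also [7].

### 1.1 Applications

In a multiple access adder channel, each of $n$ users sends either a personal binary signature or the zero word, and the receiver sees the integer sum. As explained in [4], the columns of a non-adaptive query matrix can serve as the signatures. For fixed $\epsilon$ and large $n$, Theorem 1 therefore gives signatures of length $O(n/(\epsilon\log n))$. They can be decoded in polynomial time when $O(n^{1-\epsilon})$ positions of the sum are corrupted by arbitrary amounts.

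## 2 Preliminaries

Logarithms are to base 2, and $wt(x)$ is the number of non-zero entries of $x$. Products of $(0,1)$-matrices and vectors are taken over the integers unless a modulus is indicated. A word has $O(\log n)$ bits. All our algorithms are deterministic and are given the bound on the number of faults.

When $v$ is binary, we replace every answer that is missing or outside $\{0,\dots,n\}$ by $0$. This creates no new faults, so we may assume that all answers are integers in this range.

We use two standard facts. The first is the construction and decoding of BCH-type codes, and is proved in Appendix A.

**Lemma 5.** *The following matrices can be constructed, and the following decodings performed, in polynomial time.*

*(a) For $N\ge2$ and $1\le s\le N$, there is a $(0,1)$-matrix $H$ with $2s\lceil\log N\rceil$ rows and $N$ columns such that every $z\in\{0,1\}^N$ with $wt(z)\le s$ can be decoded from $Hz\bmod 2$.*

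*(b) For $b,t\ge1$, there is a matrix $G\in\{0,1\}^{k\times b}$ with $b\le k=O(b+t\log 2t)$ such that every $u\in\{0,1\}^b$ can be decoded from any binary word that differs from $Gu\bmod2$ in at most $t$ places. The construction takes $O(k^3)$ operations, and each decoding takes $O(k^2+t^3)$.*

The second is a Littlewood–Offord inequality modulo $p$, with the usual Fourier proof (compare [9]). It is needed only in Section 3.

**Lemma 6.** *Let $p$ be prime, let $x\in\mathbb Z_p^s$ have no zero entry, and let $a$ be uniform in $\{0,1\}^s$. Then*
$$\Pr[a^Tx=0]\le\rho_s:=\min\left(\frac12,\ \frac1p+\frac1{\sqrt s}\right).$$

*Proof.* Flipping $a_1$ changes $a^Tx$, which gives the bound $1/2$. By Fourier inversion,
$$\Pr[a^Tx=0]\le\frac1p\sum_{u\in\mathbb Z_p}\prod_{i=1}^s\left|\cos\frac{\pi ux_i}{p}\right|\le\frac1p\sum_{u\in\mathbb Z_p}\left|\cos\frac{\pi u}{p}\right|^s .$$
The second step uses the AM–GM inequality and the fact that $u\mapsto ux_i$ permutes $\mathbb Z_p$. Take representatives with $|u|\le p/2$ and use $\cos\theta\le e^{-\theta^2/2}$ for $|\theta|\le\pi/2$. The last expression is then at most
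$$\frac1p+\int_{-\infty}^{\infty}e^{-\pi^2sy^2/2}\,dy=\frac1p+\sqrt{\frac2{\pi s}}.\qquad\square$$

## 3 Non-constructive Algorithm

This section proves Theorem 4 and is independent of Section 4. We use a device from the study of singular random matrices, going back to Komlós [12]: a few rows determine a linear dependency, and the remaining rows are independent of it. Small and large supports are treated separately, as in [4, 7].

*Proof of Theorem 4.* Put $q=\min(m,p)$, $\gamma=(1/2-\epsilon)/2$, $c=\gamma^2/4$, and
$$k=\left\lceil C\left(m+\frac{m\log(n/m)}{\log q}\right)\right\rceil .$$
Since $k/m\ge C$, we can choose $C=C(\epsilon)$ so that $cC\ge24$, $m\le\gamma k$ and $(ek/m)^m\le2^{ck}$. Choose $M$ uniformly from $\{0,1\}^{k\times n}$, and work over $\mathbb Z_p$.

Suppose that $M$ fails on a set $T$ of at least $(1-\epsilon)k$ rows. Then some set $S$ of $s\le m$ columns is minimally dependent on $T$. The submatrix $M[T,S]$ has rank $s-1$, and its kernel is spanned by a vector with no zero entry. Some set $B\subseteq T$ of $s-1$ rows has the same kernel. As $(1-\epsilon)k-m\ge(1/2+\gamma)k$, the following event occurs.

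> $E(S,B)$: the kernel of $M[B,S]$ is spanned by a vector $x$ with no zero entry, and at least $(1/2+\gamma)k$ rows outside $B$, restricted to $S$, are orthogonal to $x$.

Fix $S$ and $B$, and condition on the rows in $B$. If such an $x$ exists, it is now fixed up to a scalar. The other rows are independent, and by Lemma 6 each is orthogonal to $x$ with probability at most $\rho_s\le1/2$. Hoeffding's inequality [10] and a union bound over sets of rows give, respectively, the two estimates in
$$\Pr[E(S,B)]\le\min\left(e^{-2\gamma^2k},\ 2^k\rho_s^{k/2}\right)\le\rho_s^{2ck}.$$
For the last step, use the first estimate if $\rho_s\ge1/16$ and the second otherwise. There are at most $(ek/m)^m\le2^{ck}\le\rho_s^{-ck}$ choices of $B$. Hence
$$\Pr[M\text{ fails}]\le\sum_{s=1}^m\binom ns\rho_s^{ck}.$$

Consider the terms with $s\le\sqrt m$. Since $q\le m$, we have $k\ge Cm\log n/\log m\ge(C/2)\sqrt m\log n$. So the $s$th term is at most $n^s2^{-ck}\le4^{-s}$, and these terms sum to at most $1/3$.

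For $s>\sqrt m$ we have $\rho_s\le\min(1/2,\,2q^{-1/4})\le q^{-1/8}$. Also $k\log q\ge Cm\log(2n/m)$. So these terms sum to at most
$$(en/m)^m(2n/m)^{-3m}\le(e/8)^m<1/2 .$$
Thus $M$ fails with probability less than 1. $\square$

**Corollary 1.** *Fix $0\le\tau<1/4$. For $2\le m\le n$, there are $k=O_\tau(m\log n/\log m)$ non-adaptive queries whose answers determine every $v\in\mathbb R^n$ with $wt(v)\le m$, in the presence of at most $\tau k$ faults.*

*Proof.* Apply Theorem 4 with $\epsilon=2\tau$, with $m'=\min(2m,n)$ in place of $m$, and with a prime $p\ge m'$. Integer columns that are independent modulo $p$ have a non-zero maximal minor, so they are independent over $\mathbb R$. If $v$ and $v'$ both explain the answers, then $M(v-v')$ vanishes outside at most $\epsilon k$ rows. Since $wt(v-v')\le m'$, this forces $v=v'$. $\square$

## 4 Polynomial Time Algorithms

We prove one lemma, and then obtain Theorems 1, 2 and 3 by choosing its blocks.

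### 4.1 Parity Based Algorithm

Suppose that each of $L$ disjoint blocks of coins can be learned from $k$ noisy parities. The lemma says that weighing the blocks together saves a factor of order $\log L$.

**Lemma 7.** *Let the entries of $v\in\{0,1\}^n$ be divided into $L\ge2$ blocks $v^{(1)},\dots,v^{(L)}$. For each $j$, suppose we have a $(0,1)$-matrix $G_j$ with $k$ rows, and a decoder that returns $v^{(j)}$ from any binary word differing from $G_jv^{(j)}\bmod2$ in at most $t$ places.*

*Then $v$ can be found with $\Theta(kL/\log L)$ non-adaptive queries, in the presence of at most $t$ faults. The reconstruction uses one decoding and one product $G_jv^{(j)}$ per block, and $O(kL)$ further operations.*

*Proof.* Let $D_0$ be the matrix with one row and no columns, and let
$$D_{\ell+1}=\begin{pmatrix}D_\ell&D_\ell&I\\ D_\ell&-D_\ell&0\end{pmatrix}.$$
Then $D_\ell$ has $2^\ell$ rows, $\ell2^{\ell-1}$ columns, and entries in $\{0,\pm1\}$. Take the least $\ell$ with $\ell2^{\ell-1}\ge L$. Then $\ell2^{\ell-1}<4L$, so $2^\ell=\Theta(L/\log L)$.

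Let $Y$ be the integer matrix with rows $(G_jv^{(j)})^T$, padded with zero rows to $\ell2^{\ell-1}$ rows. The blocks are disjoint, so each entry of $D_\ell Y$ is a linear form in $v$ with coefficients in $\{0,\pm1\}$. We obtain it as the difference of two queries. Thus $2^{\ell+1}k$ queries give an integer matrix $R$ that equals $D_\ell Y$ outside at most $t$ columns. Call the other columns *good*. We do not need to know which they are.

We show by induction on $\ell$ that from any such $R$ we can compute all the blocks that occur in $Y$. For $\ell=0$ there are none. For $\ell\ge1$, split the rows of $Y$ into $Y_1,Y_2,Y_3$ and those of $R$ into $R_1,R_2$, following the block form of $D_\ell$. In the good columns,
$$R_1+R_2=2D_{\ell-1}Y_1+Y_3,\qquad R_1-R_2=2D_{\ell-1}Y_2+Y_3 .$$
So $R_1+R_2$ shows each row of $Y_3$ modulo 2, with at most $t$ wrong bits. The decoders return the corresponding blocks. From these we compute $Y_3$ exactly, over the integers; padding rows are known to be zero. Now the matrices
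$$\left\lfloor\frac{R_1+R_2-Y_3}{2}\right\rfloor\quad\text{and}\quad\left\lfloor\frac{R_1-R_2-Y_3}{2}\right\rfloor,$$
rounded entrywise, equal $D_{\ell-1}Y_1$ and $D_{\ell-1}Y_2$ in the same good columns. The induction hypothesis applies to both.

Apart from the decodings and products, each of the $\ell$ levels takes $O(2^\ell k)$ operations on integers of magnitude $O(\ell n)$. The total is $O(kL)$. $\square$

### 4.2 Reconstructing (0,1)-Vectors

*Proof of Theorem 1.* Put $t=\lceil An^{1-\epsilon}\rceil$, $L=\lceil n^{\epsilon/2}\rceil$ and $b=\lceil n/L\rceil$. Divide $v$ into $L$ blocks of length $b$, padding with zeros. For every block use the matrix $G$ of Lemma 5(b). For large $n$ we have $t\log2t\le b$, so $k=\Theta(b)$. By Lemma 7, we find $v$ in polynomial time, despite $t$ faults, with
$$\Theta\left(\frac{bL}{\log L}\right)=\Theta\left(\frac n{\epsilon\log n}\right)$$
queries.

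To handle consecutive faults as well, ask the whole list three times in succession, for a total of $K$ queries. For each query take the majority answer, or $0$ if there is none. This does not increase the number of faults. A run of $K/3$ consecutive answers contains only one copy of each query, so faults confined to such a run are all outvoted. $\square$

**Remark.** One may also let $\epsilon$ depend on $n$, by using asymptotically good codes as [4] does. Justesen's codes [11] give a matrix $G$ as in Lemma 5(b) with $k=O(b+t)$, and with polynomial time construction and decoding. With these codes and $L=\lceil n^\epsilon\rceil$, the same proof uses $O_A(n/(\epsilon\log n))$ queries for all $n\ge2$ and $0<\epsilon\le1$.

*Proof of Theorem 2.* Use the same algorithm with $t=O(n^{1/3})$ and $L=\lceil\sqrt n\rceil$. Then $k=O(\sqrt n)$, and the number of queries is $O(n/\log n)$. By Lemmas 5(b) and 7, constructing $G$ and reconstructing $v$ take
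$$O\big(k^3+L(k^2+t^3)\big)=O(n^{3/2})$$
operations. $\square$

### 4.3 Reconstructing Vectors of Bounded Weight

A block with few ones is determined by few parities, however long it is. It is therefore enough to share the ones evenly among the blocks.

*Proof of Theorem 3.* Let $t=O(m^{1-\epsilon})$, $t\ge1$, bound the number of faults. Put $L=\lceil m^{\epsilon/2}\rceil$ and $s=\lceil m/L\rceil$.

Let $\sigma(i)=v_1+\dots+v_i$. We can learn any value $\sigma(i)$ by asking for it $2t+1$ times and taking the majority. Set $i_0=0$. For $j=1,\dots,L$, find by binary search the largest $i_j\le n$ with $\sigma(i_j)\le js$. This takes $O(Lt\log n)$ queries. We have $i_L=n$ and $\sigma(i_j)=\min(js,wt(v))$. So the intervals $(i_{j-1},i_j]$ divide $v$ into blocks $v^{(j)}$, possibly empty, each of weight at most $s$.

Take $H$ from Lemma 5(a) with $N=n$, and let $H_j$ consist of its columns in the $j$th interval. Take $G$ from Lemma 5(b) with $b=2s\lceil\log n\rceil$, and set
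$$G_j=GH_j\bmod 2 .$$
These matrices have $k=O((s+t)\log n)$ rows. Given $G_jv^{(j)}\bmod2$ with at most $t$ wrong bits, part (b) gives $H_jv^{(j)}\bmod2$, and part (a) then gives $v^{(j)}$. So Lemma 7 applies.

Since $sL\le2m$, the two stages together ask
$$O\left(Lt\log n+\frac{m\log n}{\log L}\right)$$
queries. Now $\log L\ge\frac\epsilon2\log m$. Also $Lt=O(m^{1-\epsilon/2})$ and $m^{\epsilon/2}\ge\frac\epsilon2\log m$. Both terms are therefore $O(m\log n/(\epsilon\log m))$. $\square$

## Appendix A

We prove Lemma 5. The matrices are the power sum matrices of Bose, Ray-Chaudhuri and Hocquenghem, and the decoder is essentially Peterson's [15].

(a) Let $\mathbb F$ be the field with $2^{\lceil\log N\rceil}$ elements, and choose distinct $\alpha_1,\dots,\alpha_N\in\mathbb F$. Column $i$ of $H$ lists the coordinates of $1,\alpha_i,\dots,\alpha_i^{2s-1}$ in a basis of $\mathbb F$ over $\mathbb Z_2$.

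Put $Z=\{\alpha_i:z_i=1\}$. Then $Hz\bmod2$ gives the power sums $\sum_{\alpha\in Z}\alpha^j$ for $0\le j<2s$. So we know the coefficients of the linear system
$$\sum_{\alpha\in Z}P(\alpha)\,\alpha^j=0\qquad(0\le j<s),$$
whose unknown is a polynomial $P\in\mathbb F[X]$ of degree at most $s$.

Since $|Z|\le s$, the Vandermonde vectors $(1,\alpha,\dots,\alpha^{s-1})$ for $\alpha\in Z$ are linearly independent. The system therefore says exactly that $P$ vanishes on $Z$. A non-zero solution of least degree has $Z$ as its set of roots. We find it by Gaussian elimination and evaluate it at every $\alpha_i$, using $O(s^3+Ns)$ field operations.

(b) Let $k\ge2$ be the least integer with $k-2t\lceil\log k\rceil\ge b$. Then $k=O(b+t\log2t)$. Take $H$ from (a) with $N=k$ and $s=t$. Its kernel over $\mathbb Z_2$ has dimension at least $b$. Gaussian elimination gives a $k\times b$ matrix $G$ with $HG\equiv0\pmod 2$, in which some $b$ rows form the identity matrix.

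Suppose $w\equiv Gu+z\pmod2$ with $wt(z)\le t$. Then $Hw\equiv Hz\pmod 2$, so (a) gives $z$. We read $u$ from the corresponding $b$ entries of $w+z\bmod2$.

The field has fewer than $2k$ elements, so its arithmetic tables and the matrix $G$ can be computed in $O(k^3)$ operations. Each decoding then takes $O(k^2+t^3)$ operations. $\square$
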